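\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\jj}{\mathfrak{j}}
\newcommand{\sll}{\mathfrak{sl}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Rad}{Rad}
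\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A criterion for stable existence of the longest arcs for left-invariant Lorentzian and two-step sub-Lorentzian structures on solvable and linear Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the longest arcs of a left-invariant (sub-)Lorentzian structure to exist after every narrowing of the cone of admissible velocities. The group is any connected Lie group whose quotient by the radical has finite center, for example a solvable or a linear one. The distribution has step at most two, which includes Lorentzian and contact structures in every dimension. The condition is that the interior of the attainable set misses finitely many nilpotent subgroups that depend only on the group. It settles the existence question for all left-invariant Lorentzian metrics on the distribution outside a closed set of measure zero. When it holds, admissible curves of a narrower cone are at most exponentially long in the Riemannian distance between their ends. For simply connected solvable groups whose commutator subgroup has step at most two, we put the criterion in algebraic form, valid for distributions of any step. Examples show that the restrictions on the center and on the two steps cannot be dropped.
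\end{abstract}

\section{\label{sec-introduction}Introduction}

We start with the basic definitions. Throughout, $G$ is a nontrivial connected Lie group with identity $\id$, and its Lie algebra $\g$ carries a Euclidean norm $|\cdot|$. We write $\rho(g)$ for the distance from $\id$ to $g$ in the corresponding left-invariant Riemannian metric, so that $\rho(gh) \leqslant \rho(g) + \rho(h)$.

\begin{definition}
\label{def-structure}
By \emph{a cone} we mean a closed convex cone $C \subset \g$ that contains no lines and generates the Lie algebra $\g$. Its \emph{distribution} is $\Delta = \sspan{C}$, and $\ri{C}$ is the interior of $C$ in $\Delta$. \emph{An anti-norm} is an upper semicontinuous, concave, positively homogeneous function $\nu : C \rightarrow [0,+\infty)$ that is not identically zero. It is then positive on $\ri{C}$. The pair $(C,\nu)$ is \emph{a left-invariant generalized sub-Lorentzian structure}.

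A Lipschitz curve $x : [0,T] \rightarrow G$ is \emph{admissible} if its \emph{control} $u = x^{-1}\dot{x}$ lies in $C$ almost everywhere. Its \emph{sub-Lorentzian length} is $\int_0^T \nu(u)\,dt$. The endpoints of admissible curves issuing from $\id$ form \emph{the attainable set} $\A_C$, and we put $S_C = \interior{\A_C}$. For $g \in \A_C$, \emph{the distance} $\dist_{sL}(\id,g)$ is the supremum of the lengths of admissible curves from $\id$ to $g$. A curve that attains it is \emph{a longest arc}. We say that \emph{the longest arcs exist} if there is one for every $g \in \A_C$.
\end{definition}

A time-oriented Lorentzian form $q$ on $\Delta$ gives the classical example: $C$ is its future cone and $\nu(u) = \sqrt{|q(u,u)|}$. For $\Delta = \g$ this is a left-invariant Lorentzian metric.

\begin{definition}
\label{def-narrower}
A cone $C'$ is \emph{narrower} than $C$, written $C' \prec C$, if it has the same distribution and $C' \setminus 0 \subset \ri{C}$. Let $\ell_C(R)$ be the supremum of the Riemannian lengths of admissible curves from $\id$ to points $g$ with $\rho(g) \leqslant R$. The cone $C$ is \emph{globally hyperbolic} if $\ell_C(R) < +\infty$ for all $R$.
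\end{definition}

Global hyperbolicity implies that the longest arcs exist. It can be characterized by the existence of a suitable time function~\cite{bernard-suhr,minguzzi,beden}, but this does not tell which cones on which groups have such a function. L.\,V.~Lokutsievskiy and A.\,V.~Podobryaev~\cite{lokutsievskiy-podobryaev} derived existence from a closed time orientation form with a growth bound. With this tool, Podobryaev proved existence if $H^1(G) = 0$ and $C \cap [\g,\g] = 0$~\cite[Cor.~1]{podobryaev}, and on $\widetilde{\SL}_2(\R)$ if $C$ lies strictly inside the cone of the Killing form~\cite[Th.~4]{podobryaev}. He applied these sufficient conditions to three-dimensional contact structures. On the affine group of the line, Yu.\,L.~Sachkov~\cite{sachkov} found exactly which Lorentzian structures are globally hyperbolic.

The present paper gives a condition that is both necessary and sufficient, up to an arbitrarily small narrowing of the cone. Under the assumptions of Theorem~\ref{th-main} the only obstruction is the following one.

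\begin{definition}
\label{def-horospherical}
For $H \in \g$, let $\n_H \subset \g$ be the stable subspace of $\ad{H}$, that is, the real part of the sum of its generalized eigenspaces whose eigenvalues have negative real part. It is a nilpotent subalgebra. The elements of the subgroups $\exp{\n_H}$, $H \in \g$, are called \emph{horospherical}.
\end{definition}

The identity is horospherical, and $\id \in S_C$ means that the whole group is attainable. So a horospherical element of $S_C$ generalizes a closed timelike curve.

Only finitely many subgroups have to be tested. Assume that $G/\Rad{G}$ has finite center. This holds for all solvable and all linear groups. Let $P \subset G$ be the preimage of the subgroup $AN$ in an Iwasawa decomposition of $G/\Rad{G}$. Then $P$ is closed, connected and solvable, and $P \backslash G$ is compact. For solvable $G$ we have $P = G$. Let $\p$ be the Lie algebra of $P$. By Lie's theorem, the real parts of the eigenvalues of $\ad{H}|_{\p}$ are linear functions of $H \in \p$. The kernels of the nonzero ones cut $\p$ into open \emph{chambers}. Choose vectors $H_1,\dots,H_m$, one in each chamber, and put
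$$
D = \exp{[\p,\p]}, \qquad N_l = \exp{(\n_{H_l} \cap \p)} \subset D, \qquad l = 1,\dots,m.
$$

\begin{theorem}
\label{th-main}
Let $G$ be a connected Lie group such that $G/\Rad{G}$ has finite center, and let $C$ be a cone with $\Delta + [\Delta,\Delta] = \g$.\\
\emph{(1)} If $S_C \cap D = \varnothing$, then for every $C' \prec C$ there is $c > 0$ such that $\ell_{C'}(R) \leqslant c(1+R)$.\\
\emph{(2)} If $S_C$ meets $D$ but none of $N_1,\dots,N_m$, then for every $C' \prec C$ there is $c > 0$ such that $\ell_{C'}(R) \leqslant e^{c(1+R)}$. For some $C' \prec C$ and $c' > 0$ we also have $\ell_{C'}(R) \geqslant e^{c'R}$ for all large $R$.\\
\emph{(3)} If $S_C$ meets one of $N_1,\dots,N_m$, then for every anti-norm on $C$ the distance from $\id$ is infinite on a nonempty open set. The same holds for some cone $C' \prec C$.

Moreover, the following conditions are equivalent\emph{:}\\
\emph{(a)} the longest arcs exist for every cone $C' \prec C$ and every anti-norm on it,\\
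\emph{(b)} every cone $C' \prec C$ is globally hyperbolic,\\
\emph{(c)} $S_C$ contains no horospherical element,\\
\emph{(d)} $S_C \cap N_l = \varnothing$ for $l = 1,\dots,m$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{small}
\begin{tabular}{|c|l|l|l|l|}
\hline
Case & $S_C$ meets & Length bound & Existence & Example \\
\hline\hline
(1) & neither $D$ nor any $N_l$ & linear & Yes & contact structure on the Heisenberg group \\
\hline
(2) & $D$, but no $N_l$ & exponential & Yes & the structure of Remark~\ref{rem-sh2} \\
\hline
(3) & some $N_l$ & none & No & any structure on $\mathrm{SU}_2$ \\
\hline
\end{tabular}
\end{small}
\caption{\label{tb-cases}The three cases of Theorem~\ref{th-main}. The column ``Existence'' refers to condition~(a).}
\end{table}

For almost every metric, the theorem answers the question for the structure itself.

\begin{corollary}
\label{crl-generic}
Let $G$ be as in Theorem~\emph{\ref{th-main}}.\\
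\emph{(1)} Fix a subspace $\Delta \subset \g$ with $\dim{\Delta} \geqslant 2$ and $\Delta + [\Delta,\Delta] = \g$. For every time-oriented Lorentzian form on $\Delta$ outside a closed set of measure zero, the existence of the longest arcs, global hyperbolicity and condition~\emph{(d)} are equivalent.\\
\emph{(2)} A cone with $\Delta = \g$ admits an anti-norm whose distance is finite on $\A_C$ if and only if it satisfies condition~\emph{(d)}.
\end{corollary}

On many solvable groups the criterion needs no knowledge of the attainable set. We call $(\alpha,\xi) \in \g^* \times \g^*$ \emph{an affine pair} if $\xi \neq 0$ and
\begin{equation}
\label{eq-pair}
\alpha([X,Y]) = 0, \qquad \xi([X,Y]) = \alpha(X)\xi(Y) - \alpha(Y)\xi(X) \qquad \text{for all } X,Y \in \g.
\end{equation}
Let $\Lambda(C)$ be the set of all $\alpha$ that occur in an affine pair with $\xi|_C \geqslant 0$.

\begin{theorem}
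\label{th-algebraic}
Let $G$ be a simply connected solvable Lie group, and let $C$ be a cone whose distribution has any step.\\
\emph{(1)} If $0 \in \conv{\Lambda(C)}$, then every cone $C' \prec C$ is globally hyperbolic. If the corresponding covectors $\xi$ can be chosen positive on $C \setminus 0$, then $C$ itself is globally hyperbolic.\\
\emph{(2)} If $[\g,\g]$ is nilpotent of step at most two and $0 \notin \conv{\Lambda(C)}$, then $S_C$ contains a horospherical element, and the conclusion of Theorem~\emph{\ref{th-main}\,(3)} holds.
\end{theorem}

\begin{remark}
\label{rem-sh2}
The condition $C \cap [\g,\g] = 0$ of~\cite{podobryaev} corresponds to a single pair with $\alpha = 0$. Several pairs with nonzero $\alpha$ can also balance each other. For instance, case~11 of~\cite[Table~1]{podobryaev} with $\chi = -\kappa > 0$ is left open there. In this case $[X_1,X_2] = X_3$, $[X_2,X_3] = -2\chi X_1$, $[X_1,X_3] = 0$ and $C = \{x_1 \geqslant |x_2|, \ x_3 = 0\}$. The pairs $\alpha_{\pm} = \pm\sqrt{2\chi}\,x_2$, $\xi_{\pm} = x_1 \mp \sqrt{2\chi}\,x_3$ show that $C$ is globally hyperbolic.
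\end{remark}

\begin{remark}
\label{rem-borderline}
The passage to narrower cones cannot be avoided. On $\R \times S^1$ the cone $\{u_1,u_2 \geqslant 0\}$ falls under case~(1), but the distance for $\nu = \sqrt{u_1u_2}$ takes infinite values. We do not classify such borderline structures. The group $\widetilde{\SL}_2(\R)$ has infinite center and is not covered by Theorem~\ref{th-main}; see Remark~\ref{rem-sl2}.
\end{remark}

The closest earlier results concern controllability. J.\,D.~Lawson~\cite{lawson} described the maximal subsemigroups with interior points in solvable groups, and we use his theorem. For semisimple groups with finite center, case~(2) does not occur and (d) means $S_C \neq G$. There Theorem~\ref{th-main} is close to what is known from invariant control sets on flag manifolds~\cite{sanmartin,sanmartin-tonelli} and from dominated splittings~\cite{bochi-gourmelon}. The two arguments about $P \backslash G$ in Lemma~\ref{lem-words} come from the theory of control sets. The idea of spreading a perturbation over the factors of a long product is familiar from the work of R.~Ma\~n\'e~\cite{mane}. The main new step is Lemma~\ref{lem-closing}. It shows that the directions in which such perturbations are too weak to close a long curve are all contracted by one element.

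Section~\ref{sec-preliminaries} collects facts on attainable sets and shows that horospherical elements obstruct existence. Section~\ref{sec-closing} contains the closing lemma. We prove Theorem~\ref{th-main} and Corollary~\ref{crl-generic} in Section~\ref{sec-main}, and Theorem~\ref{th-algebraic} in Section~\ref{sec-solv}. Section~\ref{sec-examples} shows that the assumptions are needed.

\section{\label{sec-preliminaries}Preliminaries}

In this section $G$ is any connected Lie group. The set $\A_C$ is a semigroup, and $\A_C S_C \A_C \subset S_C$. By Krener's theorem~\cite[Ch.~8]{agrachev-sachkov}, $\A_C$ lies in the closure of $S_C$. Every $g \in S_C$ is reached by a curve of positive sub-Lorentzian length, since $g\exp{(-\eps X)} \in S_C$ for $X \in \ri{C}$ and small $\eps > 0$. The first two lemmas are standard.

\begin{lemma}
\label{lem-existence}
If a cone is globally hyperbolic, then the longest arcs exist for every anti-norm.
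\end{lemma}

\begin{proof}
Parametrize a maximizing sequence on $[0,1]$ with constant Riemannian speed. The controls are uniformly bounded, so a subsequence converges weakly in $L^2$ to a control with values in $C$, and the curves converge uniformly. On uniformly bounded controls the functional $\int \nu(u)\,dt$ is concave and, by Fatou's lemma, upper semicontinuous in $L^2$. Hence it is weakly upper semicontinuous.
\end{proof}

\begin{lemma}
\label{lem-union}
The set $S_C$ is the union of the sets $S_{C'}$ over all $C' \prec C$.
\end{lemma}

\begin{proof}
Let $g \in S_C$. Fix $C_0 \prec C$ and $X \in \ri{C}$. Choose $s \in S_{C_0}$ so close to $\id$ that $gs^{-1} \in \A_C$, and let $u$ be a bounded control leading to $gs^{-1}$. For small $\delta > 0$ the control $u + \delta X$ leads to a point $h$ with $h^{-1}g \in S_{C_0}$. Its values lie in a compact subset of $\ri{C}$, hence in a cone $C'$ with $C_0 \subset C' \prec C$. So $g \in S_{C'}$. The other inclusion is clear.
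\end{proof}

The next lemma is a form of the Goh condition~\cite[Ch.~20]{agrachev-sachkov}. It is the only place in the proof of Theorem~\ref{th-main} where the step of $\Delta$ matters.

\begin{lemma}
\label{lem-interior}
Let $\Delta + [\Delta,\Delta] = \g$ and $C' \prec C$. Then every nonconstant $C'$-admissible curve issuing from $\id$ ends in $S_C$.
\end{lemma}

\begin{proof}
Write $\g = \Delta \oplus W$, where $W$ has a basis $[A_k,B_k]$ with $A_k,B_k \in \Delta$. For a bounded control $v : [0,1] \rightarrow \Delta$, let $E_{\eps}(v)$ be the endpoint of the curve from $\id$ with control $\eps v$. The Magnus expansion gives
\begin{equation}
\label{eq-magnus}
\Phi_{\eps}(v) := (\eps^{-1}\pr_{\Delta} + \eps^{-2}\pr_W) \log{E_{\eps}(v)} = \int_0^1 v\,dt + \frac12 \pr_W \iint\limits_{s<t} [v(s),v(t)]\,ds\,dt + O(\eps),
\end{equation}
uniformly for $v$ bounded in $L^{\infty}$.

Let $x$ be the given curve, and let $t_0$ be an interior Lebesgue point of its control with $X = u(t_0) \in \ri{C}$. For $v_{\eps}(t) = u(t_0 + \eps t)$ we have $\Phi_{\eps}(v_{\eps}) \rightarrow X$ as $\eps \rightarrow 0$.

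Take smooth functions $h_k$ supported in disjoint subintervals of $(0,1)$, with $\int (h_k'')^2\,dt = 1$. For $y \in \Delta$ and $z = \sum z_k[A_k,B_k]$ put
$$
v_{y,z} = X + y + \sum_k \sqrt{|z_k|}\,\bigl(h_k''A_k - (\operatorname{sgn}{z_k})\,h_k'''B_k\bigr).
$$
The functions $h_k''$ and $h_k'''$ have zero mean and zero first moment. So in the double integral in~\eqref{eq-magnus} only the brackets $[A_k,B_k]$ survive, and integration by parts gives $\Phi_{\eps}(v_{y,z}) = X + y + z + O(\eps)$. If $|y+z| \leqslant \delta$ and $\delta$ is small, then $v_{y,z}$ takes values in $C$. By Brouwer's theorem, for small $\eps$ the points $\Phi_{\eps}(v_{y,z})$ cover the ball of radius $\delta/2$ about $X$. Hence $x(t_0)^{-1}x(t_0+\eps) = E_{\eps}(v_{\eps})$ lies in $S_C$ for small $\eps$. The endpoint of $x$ then lies in $\A_C S_C \A_C \subset S_C$.
\end{proof}

\begin{lemma}
\label{lem-infinite}
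If $S_C$ contains a horospherical element, then for every anti-norm the distance from $\id$ is infinite on a nonempty open set. The same holds for some cone $C' \prec C$.
\end{lemma}

\begin{proof}
Let $n = \exp{Y} \in S_C$ with $Y \in \n_H$. For $h = \exp{(tH)}$ with small $t > 0$, the elements $a = nh$ and $b = h^{-1}n$ lie in $S_C$. Put $n_j = h^jnh^{-j} = \exp{(e^{jt\ad{H}}Y)}$. Then
$$
a^kb^k = n_0n_1 \cdots n_{k-1} \cdot n_{k-1} \cdots n_1n_0.
$$
The numbers $\rho(n_j)$ decay exponentially, so the sequence $a^kb^k$ is bounded. Let $z$ be one of its limit points. If $g \in zS_C$, then $g \in a^kb^kS_C$ for infinitely many $k$. For these $k$ we have $\dist_{sL}(\id,g) \geqslant k\dist_{sL}(\id,a)$, and $\dist_{sL}(\id,a) > 0$. The last assertion follows from Lemma~\ref{lem-union}.
\end{proof}

Now let $G$ be simply connected and solvable, and put $\dd = [\g,\g]$. Equations~\eqref{eq-pair} say that $X \mapsto \left(\begin{smallmatrix} \alpha(X) & \xi(X) \\ 0 & 0 \end{smallmatrix}\right)$ is a homomorphism of Lie algebras. It integrates to a homomorphism $g \mapsto \left(\begin{smallmatrix} e^{\alpha(g)} & f(g) \\ 0 & 1 \end{smallmatrix}\right)$, where a homomorphism to $\R$ and its differential are denoted by the same letter. Along a curve with control $u$,
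\begin{equation}
\label{eq-f}
\frac{d}{dt}f(x(t)) = e^{\alpha(x(t))}\,\xi(u(t)).
\end{equation}

Lawson proved that the maximal subsemigroups of $G$ with interior points are generated by half-spaces of $\g$ bounded by subalgebras. In a solvable Lie algebra, the subalgebras of codimension one are the kernels $\Ker{\xi}$ of affine pairs. So his result takes the following form.

\begin{theorem}[\cite{lawson}, see also {\cite[Ch.~V]{hhl}}]
\label{th-lawson}
Let $\Sigma \neq G$ be a nonempty open subsemigroup of a simply connected solvable Lie group $G$. Then there is an affine pair whose function $f$ is positive on $\Sigma$.
\end{theorem}

\begin{remark}
\label{rem-pairs}
If $\xi|_{\dd} = 0$, then $(0,\xi)$ is also an affine pair, and $f$ vanishes on $\exp{\dd}$. Suppose that $\xi|_{\dd} \neq 0$. Then $\alpha \neq 0$, and $\xi \circ \ad{H} = \alpha(H)\xi$ on $\dd$ for all $H \in \g$. Hence $\alpha$ is one of the finitely many weights of $\g$ on $\dd$, and $\xi|_{\n_H} \neq 0$ whenever $\alpha(H) < 0$.
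\end{remark}

\section{\label{sec-closing}Subsemigroups of solvable Lie groups}

In this section $P$ is a simply connected solvable Lie group with Lie algebra $\p$, and $\rho$ is measured in $P$. We put $\dd = [\p,\p]$ and define $D, N_1,\dots,N_m$ as in the introduction. The group $D$ is nilpotent, and $\log : D \rightarrow \dd$ is a diffeomorphism. There is $c > 0$ such that
\begin{equation}
\label{eq-distortion}
|\log{w}| \leqslant e^{c(1+\rho(w))} \qquad \text{for } w \in D.
\end{equation}
Indeed, integrate a faithful representation of $\p$ to $P$. The norm of the matrix of $w$ is at most exponential in $\rho(w)$. By Lie's theorem this matrix is unipotent, so the matrix of $\log{w}$ is a fixed polynomial in it.

In the next lemma, $w_n$ stands for the endpoint of a long curve and $p_{nj}$ for points along it. The number $\eps_{nj}$ is the size of the perturbation allowed at $p_{nj}$.

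\begin{lemma}
\label{lem-closing}
Let $\Sigma \subset P$ be a subsemigroup. Suppose that for each $n$ we have an element $w_n \in P$ and finite sequences $p_{nj} \in P$, $\eps_{nj} \geqslant 0$ such that
\begin{equation}
\label{eq-slack}
\Bigl(\prod_j \exp{(\Ad_{p_{nj}}Z_j)}\Bigr) w_n \in \Sigma \qquad \text{whenever } Z_j \in \p, \ |Z_j| \leqslant \eps_{nj}.
\end{equation}
Suppose also that $L_n = \sum_j \eps_{nj} \rightarrow +\infty$.\\
\emph{(1)} If $\rho(w_n) = o(L_n)$, then $\Sigma$ meets $D$.\\
\emph{(2)} If $\rho(w_n) = o(\log{L_n})$, then $\Sigma$ meets one of $N_1,\dots,N_m$.
\end{lemma}

\begin{proof}
Condition~\eqref{eq-slack} implies $w_n \in \Sigma$. It is preserved when $w_n$ is multiplied on the right by an element of $\Sigma$.

\emph{Step 1: perturbations in one layer.} Choose a chain of ideals of $\p$
$$
\p = \p_0 \supset \p_1 = \dd \supset \p_2 \supset \dots \supset \p_{r+1} = 0
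$$
such that the modules $V_i = \p_i/\p_{i+1}$ are irreducible for $i \geqslant 1$. By Lie's theorem, each of these is $\R$ or $\mathbb{C}$ with $P$ acting by scalars. The action on $V_0$ is trivial. Thus $[\dd,\p_i] \subset \p_{i+1}$, and every $V_i$ has a norm with $|p \cdot v| = e^{\alpha_i(p)}|v|$. Here $\alpha_i : P \rightarrow \R$ is a homomorphism and $\alpha_0 = 0$. The differentials of the $\alpha_i$ are the linear functions that define the chambers.

Let $P_i$ be the connected subgroup with Lie algebra $\p_i$. It is simply connected, so the projection $\p_i \rightarrow V_i$ integrates to a homomorphism $\pi_i : P_i \rightarrow V_i$ with kernel $P_{i+1}$. Put
$$
R_{in} = \sum_j \eps_{nj}\,e^{\alpha_i(p_{nj})}.
$$
There is a constant $c_0 > 0$ with the following property.
\begin{quote}
$(*)$ For $v \in V_i$ with $|v| \leqslant c_0R_{in}$ there is $y \in P_i$, depending continuously on $v$, such that $\pi_i(y) = v$ and $yw_n \in \Sigma$.
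\end{quote}
To see this, assume $R_{in} > 0$, fix linear sections $\sigma_i : V_i \rightarrow \p_i$, and use~\eqref{eq-slack} with
$$
Z_j = \frac{\eps_{nj}\,e^{\alpha_i(p_{nj})}}{R_{in}}\,\sigma_i(p_{nj}^{-1} \cdot v).
$$
Then $|Z_j| \leqslant \|\sigma_i\|\,\eps_{nj}|v|/R_{in}$, and the classes of the vectors $\Ad_{p_{nj}}Z_j$ in $V_i$ add up to $v$.

We have $R_{0n} = L_n$ and $|\pi_0(w_n)| = O(\rho(w_n))$. So assertion~(1) follows from $(*)$ with $i = 0$, $v = -\pi_0(w_n)$ and $n$ large. From now on we prove~(2).

\emph{Step 2: the choice of a chamber.} After passing to a subsequence, there is a set $I \subset \{1,\dots,r\}$ such that for all $n$ we have $R_{in} \leqslant \sqrt{L_n}$ if $i \in I$, and $R_{in} > \sqrt{L_n}$ for all other $i \in \{0,\dots,r\}$. For large $n$,
$$
\sum_j \eps_{nj} \sum_{i \in I} e^{\alpha_i(p_{nj})} \leqslant r\sqrt{L_n} < \sum_j \eps_{nj}.
$$
Hence some $p = p_{nj}$ satisfies $\alpha_i(p) < 0$ for all $i \in I$. Write $p$ as a product of exponentials and add their exponents. This gives a vector of $\p$ on which all $\alpha_i$, $i \in I$, are negative. These inequalities are open, so they hold on some chamber. Let $H = H_l$ be the vector chosen in that chamber.

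Put $\q_i = \n_H + \p_i$, and let $Q_i$ be the corresponding connected subgroup. Since $\n_H \subset \dd$, we have $Q_0 = P$, $Q_1 = D$ and $Q_{r+1} = N_l$. There are two kinds of indices $i$.

If $\alpha_i(H) < 0$, then $\n_H \cap \p_i$ projects onto $V_i$, so $Q_{i+1} = Q_i$.

If $\alpha_i(H) \geqslant 0$, then $i \notin I$, so $R_{in} > \sqrt{L_n}$. Also $\n_H \cap \p_i \subset \p_{i+1}$, so $\q_i/\q_{i+1} = V_i$. Since $[\q_i,\q_i] \subset \q_{i+1}$, the map $\pi_i$ extends to a homomorphism $Q_i \rightarrow V_i$ with kernel $Q_{i+1}$. For $i \geqslant 1$ it is given by $\pi_i(w) = \log{w} + \q_{i+1}$.

\emph{Step 3: descent along the chain.} We show by induction on $i$ that, after right multiplication of each $w_n$ by elements of $\Sigma$,
\begin{equation}
\label{eq-induction}
w_n \in Q_i, \qquad \text{and} \qquad |\log{w_n}| \leqslant L_n^{o(1)} \ \text{ if } i \geqslant 1.
\end{equation}
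For $i = 0$ this holds with the original $w_n$. Assume it for some $i \leqslant r$. If $\alpha_i(H) < 0$, nothing has to be changed.

Let $\alpha_i(H) \geqslant 0$. Then $|\pi_i(w_n)| \leqslant L_n^{o(1)}$, so $c_0R_{in} \geqslant |\pi_i(w_n)| + 1$ for some $n$. Apply $(*)$ for this single value of $n$. It gives a compact set $K \subset \Sigma \cap Q_i$ such that $\pi_i(K)$ contains the unit ball of $V_i$. Now, for every $n$, put $k_n = \lfloor |\pi_i(w_n)| \rfloor + 1$ and choose $s_n \in K$ with $\pi_i(s_n) = -\pi_i(w_n)/k_n$. Then
$$
w_n' = w_ns_n^{k_n} \in Q_{i+1}.
$$
If $i = 0$, then $k_n = O(1+\rho(w_n))$. So $\rho(w_n') = o(\log{L_n})$, and $|\log{w_n'}| \leqslant L_n^{o(1)}$ by~\eqref{eq-distortion}. If $i \geqslant 1$, the Baker--Campbell--Hausdorff formula in $\dd$ expresses $\log{w_n'}$ as a fixed polynomial in $\log{w_n}$ and $k_n\log{s_n}$. Again $|\log{w_n'}| \leqslant L_n^{o(1)}$. This proves~\eqref{eq-induction} for $i+1$.

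For $i = r+1$ we obtain $w_n \in \Sigma \cap N_l$.
\end{proof}

The lower bound in Theorem~\ref{th-main}\,(2) comes from the exponential radical of Y.~Guivarc'h and D.~Osin~\cite{guivarch,osin}.

\begin{lemma}
\label{lem-exponential}
If an open subsemigroup $\Sigma \subset P$ meets $D$, then it contains an element $s$ with $\rho(s^k) = O(\log{k})$ as $k \rightarrow +\infty$.
\end{lemma}

\begin{proof}
The sum $\ee \subset \dd$ of all subspaces $\n_H$, $H \in \p$, is invariant under automorphisms, so it is an ideal. Put $E = \exp{\ee}$. Suppose that $\Sigma \cap E = \varnothing$. Theorem~\ref{th-lawson}, applied to the image of $\Sigma$ in $P/E$, gives an affine pair on $\p$ with $\xi|_{\ee} = 0$ and $f > 0$ on $\Sigma$. Since $\Sigma$ meets $D$, we have $\xi|_{\dd} \neq 0$. By Remark~\ref{rem-pairs}, $\xi$ is nonzero on some $\n_H$, a contradiction. So there is $s \in \Sigma \cap E$.

For $Y \in \n_H$ we have
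$$
\exp{(tY)} = \exp{(-\tau H)}\,\exp{(te^{\tau\ad{H}}Y)}\,\exp{(\tau H)}.
$$
Taking $\tau$ to be a large multiple of $\log{(2+|t|)}$, we get $\rho(\exp{(tY)}) = O(\log{(2+|t|)})$.

Fix a basis of $\ee$ consisting of such vectors $Y$. Every $w \in E$ is a product of a bounded number of elements $\exp{(tY)}$, with $Y$ in this basis and $|t|$ bounded by a polynomial in $|\log{w}|$. This follows by induction on the step of $\ee$. First write $w$ in this way modulo the last nonzero term of the lower central series. The remainder has polynomial size, and it is a product of iterated group commutators of elements $\exp{(tY)}$. Applying this to $w = s^k$ proves the lemma.
\end{proof}

\section{\label{sec-main}Sub-Lorentzian structures on groups with a cocompact solvable subgroup}

Here $G/\Rad{G}$ has finite center, and $P$, $D$, $N_l$ are the subgroups of $G$ defined in the introduction.

\begin{lemma}
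\label{lem-words}
Let $C$ be any cone. Let $g_n = k_{n1}k_{n2}\cdots$ be a sequence of finite products, and let $\eps_{nj} \geqslant 0$ be such that $k_{nj}\exp{Z} \in \A_C$ whenever $Z \in \g$ and $|Z| \leqslant \eps_{nj}$. Suppose that $L_n = \sum_j \eps_{nj} \rightarrow +\infty$.\\
\emph{(1)} If $\rho(g_n) = o(L_n)$, then $S_C$ meets $D$.\\
\emph{(2)} If $\rho(g_n) = o(\log{L_n})$, then $S_C$ meets one of $N_1,\dots,N_m$.
\end{lemma}

\begin{proof}
Write $S = S_C$. The group $G$ acts on the right on the compact manifold $F = P \backslash G$. Let $F_0 \subset F$ be a minimal nonempty closed $S$-invariant set. It is also invariant under $\A_C$. Choose any point $o \in F_0S$. Then $o \in yS$ for every $y \in F_0$. Indeed, $yS$ is dense in $F_0$ by minimality, and the open set $oS^{-1}$ meets $F_0$, so it meets $yS$.

Let $P'$ be the stabilizer of $o$. It is conjugate to $P$. Passing to a subsequence, we may assume that $og_n \rightarrow y \in F_0$. Take $s \in S$ with $ys = o$, and $h_n \rightarrow \id$ with $og_nh_n = y$. For large $n$ we have $s_n = h_ns \in S$ and $w_n = g_ns_n \in P'$.

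Fix a compact set $B \subset G$ with $G = P'B$, and write $k_{n1} \cdots k_{nj} = p_{nj}b_{nj}$ with $p_{nj} \in P'$ and $b_{nj} \in B$. For $Z_j$ in the Lie algebra of $P'$,
$$
\Bigl(\prod_j k_{nj}\exp{(\Ad_{b_{nj}}^{-1}Z_j)}\Bigr)s_n = \Bigl(\prod_j \exp{(\Ad_{p_{nj}}Z_j)}\Bigr)w_n.
$$
The left side lies in $S$ if $|Z_j| \leqslant c\,\eps_{nj}$, where $c > 0$ depends only on $B$. The right side lies in $P'$.

Since $P'$ is cocompact, the \v{S}varc--Milnor lemma shows that $w_n$ is joined to $\id$ by a path in $P'$ of length $O(1+\rho(g_n))$. Lift $w_n$ along this path to the universal cover of $P'$, and lift the $p_{nj}$ arbitrarily. Let $\Sigma$ be the preimage of $S \cap P'$ in the cover. Then Lemma~\ref{lem-closing} applies, with $c\,\eps_{nj}$ in place of $\eps_{nj}$. This proves the assertions for the conjugates of $D$ and $N_l$ that correspond to $P'$.

It remains to show that we could have taken $P' = P$. Under either hypothesis we now know that $S$ meets a conjugate of $D$. So its image $S'$ in $G/\Rad{G}$ contains $\exp{X}$ for a nilpotent vector $X$. If $X \neq 0$, include it in an $\sll_2$-triple with opposite nilpotent vector $Y$. For $\delta > 0$ the vector $X - \delta Y$ is elliptic in $\sll_2(\R)$, and it generates a circle because the center is finite. For small $\delta$ the open semigroup $S'$ contains an arc of this circle, hence an element of finite order. Thus $S'$ contains the identity in all cases, and so $S' = G/\Rad{G}$. Therefore $F_0S = F$, and we may run the argument with $o$ equal to the coset $P$.
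\end{proof}

\begin{proof}[Proof of Theorem~\emph{\ref{th-main}}]
Let $C' \prec C$. Choose a covector $\tau$ positive on $C' \setminus 0$. Parametrize $C'$-admissible curves so that their controls lie in the compact convex set $\{u \in C' \mid \tau(u) = 1\}$. The duration of a curve is then comparable with its Riemannian length. By Filippov's theorem, the set $K$ of points reached from $\id$ in time $1$ is compact. By Lemma~\ref{lem-interior}, $K \subset S_C$. So there is $\eps > 0$ such that $K\exp{Z} \subset S_C$ for $|Z| \leqslant \eps$.

Cut a $C'$-admissible curve of duration $T$ into $\lfloor T \rfloor$ pieces of duration $1$ and a remainder. This writes its endpoint as a product of the kind considered in Lemma~\ref{lem-words}, with $L = \eps\lfloor T \rfloor$.

If there is no linear bound on $\ell_{C'}$, then there are curves with durations $T_n$ and endpoints $g_n$ such that $T_n \geqslant n(1+\rho(g_n))$. By Lemma~\ref{lem-words}\,(1), $S_C$ meets $D$. This proves assertion~(1).

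If there is no exponential bound, then we can arrange $\log{T_n} \geqslant n(1+\rho(g_n))$. By Lemma~\ref{lem-words}\,(2), $S_C$ meets some $N_l$. This proves the upper bound in assertion~(2).

Suppose that $S_C$ meets $D$. Apply Lemma~\ref{lem-exponential} to the preimage of $S_C \cap P$ in the universal cover of $P$. We get $s \in S_C$ with $\rho(s^k) = O(\log{k})$. By Lemma~\ref{lem-union}, $s \in S_{C'}$ for some $C' \prec C$. Take a nonconstant $C'$-admissible curve from $\id$ to $s$. The concatenation of $k$ left shifts of it leads to $s^k$ and has length proportional to $k$. This gives the lower bound in assertion~(2).

Assertion~(3) follows from Lemma~\ref{lem-infinite}.

Finally, (d) implies (b) by assertions~(1) and~(2), and (b) implies (a) by Lemma~\ref{lem-existence}. Condition (a) implies (c) by Lemma~\ref{lem-infinite}, because every admissible curve has finite length. Clearly (c) implies (d).
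\end{proof}

\begin{proof}[Proof of Corollary~\emph{\ref{crl-generic}}]
(1) Let $\mathcal{O}_1$ be the set of forms whose cone violates~(d). It is open by Lemma~\ref{lem-union}. For these forms the distance takes infinite values, so all three properties fail. Let $\mathcal{O}_2$ be the set of forms whose cone is narrower than a cone satisfying~(d). It is open, and for these forms all three properties hold.

Fix a positive definite form $q_0$ on $\Delta$. On a line $q + sq_0$ the Lorentzian forms fill an interval, and the future cone becomes narrower as $s$ grows. If one of these forms is not in $\mathcal{O}_1$, then all the later ones are in $\mathcal{O}_2$. So, for either time orientation, the closed complement of $\mathcal{O}_1 \cup \mathcal{O}_2$ meets each such interval in at most one point. It has measure zero by Fubini's theorem.

(2) Necessity follows from Lemma~\ref{lem-infinite}. For sufficiency, let $\nu(u)$ be the Euclidean distance from $u \in C$ to $\g \setminus C$. This is an anti-norm. Consider an admissible curve $x$ from $\id$ to $k$, with Riemannian length at most $1$ and sub-Lorentzian length $\lambda > 0$. Put $\theta(t) = \lambda^{-1}\int_0^t \nu(u)$. The curve $\exp{(\theta(t)\Ad_kZ)}\,x(t)$ leads from $\id$ to $k\exp{Z}$, and its control is
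$$
u + \lambda^{-1}\nu(u)\Ad_{x(t)^{-1}k}Z.
$$
This lies in $C$ if $|Z| \leqslant c\lambda$, where $c > 0$ is a constant. Suppose that $\dist_{sL}(\id,g) = +\infty$. Cutting longer and longer curves from $\id$ to $g$ into pieces of Riemannian length at most $1$, we get products as in Lemma~\ref{lem-words}, with $g_n = g$ and $L_n \rightarrow +\infty$. Hence (d) fails.
\end{proof}

\begin{remark}
\label{rem-linear}
For simply connected solvable $G$, case~(1) of Theorem~\ref{th-main} holds exactly when $\ri{C} \cap [\g,\g] = \varnothing$. If $X$ lies in this intersection, then $\exp{X} \in S_C \cap D$ by Lemma~\ref{lem-interior}. Otherwise a nonzero covector vanishes on $[\g,\g]$ and is nonnegative on $C$. It integrates to a homomorphism that vanishes on $D$ and is positive on $S_C$. So on these groups the condition of~\cite[Cor.~1]{podobryaev}, applied to all narrower cones, detects precisely the linear case.
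\end{remark}

\section{\label{sec-solv}Sub-Lorentzian structures on simply connected solvable Lie groups}

\begin{proof}[Proof of assertion~\emph{(1)} of Theorem~\emph{\ref{th-algebraic}}]
Let $(\alpha_i,\xi_i)$ be affine pairs with $\xi_i|_C \geqslant 0$ and $\sum c_i\alpha_i = 0$, where $c_i > 0$ and $\sum c_i = 1$. Each $\Ker{\xi_i}$ is a proper subalgebra, so it does not contain $\Delta$. Hence $\xi_i > 0$ on $\ri{C}$. On a cone $C' \prec C$ we therefore have $\xi_i(u) \geqslant \eps|u|$ for some $\eps > 0$. By~\eqref{eq-f} and the convexity of the exponential function, along a $C'$-admissible curve
$$
\frac{d}{dt}\sum_i c_if_i(x) \geqslant \eps|u|\sum_i c_ie^{\alpha_i(x)} \geqslant \eps|u|.
$$
So the Riemannian length of the curve is bounded by a continuous function of its endpoint. If the $\xi_i$ are positive on $C \setminus 0$, the same estimate holds for $C$.
\end{proof}

\begin{proof}[Proof of assertion~\emph{(2)} of Theorem~\emph{\ref{th-algebraic}}]
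Write $S = S_C$ and $\dd = [\g,\g]$. Since $0 \notin \Lambda(C)$, Remark~\ref{rem-pairs} shows that every affine pair with $\xi|_C \geqslant 0$ has $\xi|_{\dd} \neq 0$, and that $\Lambda(C)$ is finite. By separation, there is $H \in \g$ with $\alpha(H) < 0$ for all $\alpha \in \Lambda(C)$. Put
$$
\n = \n_H, \qquad \jj = \n + [\dd,\n] \subset \dd, \qquad J = \exp{\jj}.
$$
The subspace $[\dd,\n]$ is central in $\dd$, because $\dd$ has step at most two. Let $\g_0$ be the generalized kernel of $\ad{H}$. Then $\g = \g_0 + \dd$ and $[\g_0,\n] \subset \n$. It follows that $\jj$ is an ideal of $\g$ and that $[\jj,\jj] \subset \n$.

The semigroup $S$ projects onto $G/J$. Otherwise Theorem~\ref{th-lawson} gives an affine pair with $\xi|_{\jj} = 0$ and $f > 0$ on $S$. Then $f \geqslant 0$ on $\A_C$, so $\xi|_C \geqslant 0$ and $\alpha(H) < 0$. By Remark~\ref{rem-pairs}, $\xi|_{\n} \neq 0$, a contradiction.

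Suppose that $S \cap \exp{\n} = \varnothing$. Then the image of $S \cap J$ in the vector group $J/\exp{\n} = \jj/\n$ is a nonempty open subsemigroup without zero. Such a semigroup lies in a closed half-space. So there is a nonzero $\lambda \in \jj^*$, vanishing on $\n$, such that the homomorphism $\lambda : J \rightarrow \R$ is nonnegative on $S \cap J$.

Let $a = \exp{X} \in S \cap J$ and $Y \in \dd$. Choose $s \in S \cap J\exp{Y}$ and $s' \in S \cap J\exp{(-Y)}$. For every $k \geqslant 1$ the element $sa^ks' = (sas^{-1})^k\,ss'$ lies in $S \cap J$. Hence $k\lambda(sas^{-1}) + \lambda(ss') \geqslant 0$ for all $k$, which gives
$$
0 \leqslant \lambda(sas^{-1}) = \lambda(X) + \lambda([Y,X]).
$$
Since $Y \in \dd$ is arbitrary, $\lambda([\dd,X]) = 0$. This holds for all $X$ in a nonempty open subset of $\jj$, so $\lambda$ vanishes on $[\dd,\n]$. Thus $\lambda = 0$, a contradiction. So $S$ meets $\exp{\n_H}$, and Lemma~\ref{lem-infinite} applies.
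\end{proof}

\section{\label{sec-examples}Sharpness of the assumptions}

Let $B \subset \SL_2(\R)$ be the group of upper triangular matrices with positive diagonal, and let $\mathfrak{b}$ be its Lie algebra. It acts on the space $V$ of symmetric $2 \times 2$ matrices by $v \mapsto bvb^T$. In the first two examples $G = V \rtimes B$, a simply connected solvable group of dimension five. A curve $(v,b)$ with control $(u,Y) \in V \oplus \mathfrak{b}$ satisfies
$$
\dot{v} = bub^T, \qquad \dot{b} = bY.
$$
Put $H = \operatorname{diag}(1,-1) \in \mathfrak{b}$ and $X = \operatorname{diag}(0,1) \in V$, so that $[H,X] = -2X$. The algebra $\dd = [\g,\g]$ contains $V$ and has step three, and $[\dd,\dd] = \{v \in V \mid v_{22} = 0\}$.

\begin{example}
\label{ex-commutator}
\emph{Theorem~\ref{th-algebraic}\,(2) fails for a commutator of step three.} Let $C$ be a cone such that $u$ is positive definite for all nonzero $(u,Y) \in C$. Then
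$$
\frac{d}{dt}\tr{v} = \tr{(bub^T)} \geqslant 2\sqrt{\det{u}} \geqslant \eps|(u,Y)|
$$
for some $\eps > 0$, so $C$ is globally hyperbolic. Choose such a cone with the unit matrix $\mathbf{1} \in V$ in its interior in $\g$. Let $(\alpha,\xi)$ be an affine pair with $\xi|_C \geqslant 0$. Since $\xi$ vanishes on $[\dd,\dd]$, we have $\xi(X) = \xi(\mathbf{1}) > 0$. Then~\eqref{eq-pair} gives $\alpha(H) = -2$. So $0 \notin \conv{\Lambda(C)}$.
\end{example}

\begin{example}
\label{ex-step}
\emph{Condition (c) does not imply (a) for a distribution of step three.} Take
$$
C = \{(u_0X,Y) \mid Y \in \mathfrak{b}, \ |Y| \leqslant u_0\}.
$$
The matrix $v$ is positive semidefinite on $\A_C$, hence positive definite on $S_C$. Any point $(v,b)$ with $v$ positive definite is reached by a smooth curve $(tv,b(t))$, $t \in [0,1]$. The control of this curve lies in the interior of a cone $\widetilde{C}$ of the type considered in Example~\ref{ex-commutator}. By Lemma~\ref{lem-interior} the point lies in $S_{\widetilde{C}}$, and by Lemma~\ref{lem-infinite} it is not horospherical. Thus $C$ satisfies~(c).

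For small $\delta > 0$ the vectors $X \pm \delta H$ lie in the relative interior of a narrower cone. The points
$$
\exp{(t(X+\delta H))}\exp{(t(X-\delta H))} = \exp{\bigl(\delta^{-1}(1 - e^{-2\delta t})X\bigr)}
$$
remain bounded as $t \rightarrow +\infty$. As in the proof of Lemma~\ref{lem-infinite}, the distance for this narrower cone takes infinite values.
\end{example}

\begin{example}
\label{ex-center}
\emph{Condition (c) does not imply (a) on $G = \widetilde{\SL}_2(\R) \times \R$.} Realize $\sll_2(\R)$ by the vector fields $(u_0 + u_1\cos{\theta} + u_2\sin{\theta})\partial_{\theta}$ on the real line. They define a right action of $\widetilde{\SL}_2(\R)$. Let $u_3$ be the coordinate on the center of $\g$, and take the Lorentzian cone
$$
C = \{u_0 \geqslant 0, \ \ u_1^2/4 + 16u_2^2 + 16(u_3 - u_1)^2 \leqslant u_0^2\}.
$$
A horospherical element has the form $(\exp{Y},0)$ with $Y$ nilpotent, so it fixes a point of the line. Suppose that it is reached in time $T > 0$ with $u_0 \equiv 1$. Then $\int_0^T u_3\,dt = 0$, and the equation $\dot{\theta} = 1 + u_1\cos{\theta} + u_2\sin{\theta}$ has a solution with $\theta(T) = \theta(0)$. Near the zeros of $\cos{\theta}$ we have $\dot{\theta} \geqslant 1/2$, so this solution avoids them. Dividing by $\cos{\theta}$ and integrating, we get
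$$
\Bigl|\int_0^T u_1\,dt\Bigr| = \int_0^T \frac{1 + u_2\sin{\theta}}{|\cos{\theta}|}\,dt \geqslant \frac{3T}{4}.
$$
Since $|u_3 - u_1| \leqslant 1/4$, this contradicts $\int_0^T u_3\,dt = 0$. Thus $C$ satisfies~(c).

Let $C' \prec C$ contain $(1,0,0,0)$ and $X_{\pm} = (1,\pm\frac32,0,\pm\frac32)$ in its interior. The first vector generates a circle in $\Ad{G} = \mathrm{PSL}_2(\R)$, so $S_{C'}$ projects onto $\Ad{G}$. The $\sll_2(\R)$-components of $X_-$ and $-X_+$ are hyperbolic and have the same Killing square, and their central components coincide. Hence $\Ad_sX_- = -X_+$ for some $s \in S_{C'}$. Then $\exp{(tX_+)}\,s\exp{(tX_-)} = s$ for all $t > 0$, so $\dist_{sL}(\id,s) = +\infty$ for every anti-norm on $C'$.
\end{example}

\begin{remark}
\label{rem-sl2}
On $\widetilde{\SL}_2(\R)$ itself, conditions (a) and (c) remain equivalent. Lemma~\ref{lem-infinite} gives one direction. If (c) holds, then by Lemma~\ref{lem-interior} the set $\ri{C}$ contains no nilpotent vector. So it consists of elliptic vectors only or of hyperbolic vectors only. In the first case (a) follows from~\cite[Th.~4]{podobryaev}.

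In the second case, separate a cone $C' \prec C$ strictly from each of the two halves of the cone of the Killing form. The segment between the two separating covectors consists of covectors positive on $C' \setminus 0$, and it crosses both halves of the dual light cone. After conjugation and positive scaling, the two null covectors obtained in this way are the matrix entries $u_{12}$ and $u_{21}$. For a $C'$-admissible curve $x$ in $\SL_2(\R)$ issuing from the identity, the row $(y_1,y_2) = (1,1)\,x(t)$ stays positive, and
$$
\frac{d}{dt}\log{(y_1y_2)} = u_{21}\frac{y_2}{y_1} + u_{12}\frac{y_1}{y_2} \geqslant 2\sqrt{u_{12}u_{21}} \geqslant \eps|u|.
$$
So $C'$ is globally hyperbolic on $\SL_2(\R)$, and hence on its universal cover.
\end{remark}

\begin{thebibliography}{99}

\bibitem{agrachev-sachkov}
A.\,A.~Agrachev, Yu.\,L.~Sachkov. \emph{Control Theory from the Geometric Viewpoint.} Springer, Berlin (2004).

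\bibitem{beden}
R.\,G.~Beden. Global hyperbolicity criterion for regular sub-Lorentzian manifolds. arXiv:2611.19336 (2026).

\bibitem{bernard-suhr}
P.~Bernard, S.~Suhr. Lyapounov functions of closed cone fields: from Conley theory to time functions. \emph{Comm. Math. Phys.} 359, 467--498 (2018).

\bibitem{bochi-gourmelon}
J.~Bochi, N.~Gourmelon. Some characterizations of domination. \emph{Math. Z.} 263, 221--231 (2009).

\bibitem{guivarch}
Y.~Guivarc'h. Sur la loi des grands nombres et le rayon spectral d'une marche al\'eatoire. \emph{Ast\'erisque} 74, 47--98 (1980).

\bibitem{hhl}
J.~Hilgert, K.\,H.~Hofmann, J.\,D.~Lawson. \emph{Lie Groups, Convex Cones, and Semigroups.} Oxford University Press (1989).

\bibitem{lawson}
J.\,D.~Lawson. Maximal subsemigroups of Lie groups that are total. \emph{Proc. Edinburgh Math. Soc.} 30, 479--501 (1987).

\bibitem{lokutsievskiy-podobryaev}
L.\,V.~Lokutsievskiy, A.\,V.~Podobryaev. Existence theorem for sub-Lorentzian problems. \emph{J. Dyn. Control Syst.} 30 (2024). arXiv:2401.07975.

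\bibitem{mane}
R.~Ma\~n\'e. An ergodic closing lemma. \emph{Ann. of Math.} 116, 503--540 (1982).

\bibitem{minguzzi}
E.~Minguzzi. Causality theory for closed cone structures with applications. \emph{Rev. Math. Phys.} 31, 1930001 (2019).

\bibitem{osin}
D.\,V.~Osin. Exponential radicals of solvable Lie groups. \emph{J. Algebra} 248, 790--805 (2002).

\bibitem{podobryaev}
A.\,V.~Podobryaev. Existence of the longest arcs for left-invariant three-dimensional contact sub-Lorentzian structures. arXiv:2603.07262 (2026).

\bibitem{sachkov}
Yu.\,L.~Sachkov. Lorentzian distance on the Lobachevsky plane. arXiv:2307.07706 (2023).

\bibitem{sanmartin}
L.\,A.\,B.~San Martin. Invariant control sets on flag manifolds. \emph{Math. Control Signals Systems} 6, 41--61 (1993).

\bibitem{sanmartin-tonelli}
L.\,A.\,B.~San Martin, P.\,A.~Tonelli. Semigroup actions on homogeneous spaces. \emph{Semigroup Forum} 50, 59--88 (1995).

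\end{thebibliography}

\end{document}
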